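# Oracle Complexity Bounds for Generalized Concave Multiplicative Problems with Any Number of Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a positive concave function plus $s$ products of pairs of positive concave functions over a convex body in $\mathbb R^n$. Thang, Kim and Hung proved that an outer approximation algorithm for this problem is finite for every tolerance $\varepsilon>0$. We give an algorithm with ratio $1+\varepsilon$ whose number of calls (first-order evaluations and exactly solved convex programs) is bounded in terms of $\varepsilon$ and $m=\min\{n,s\}$ alone. The bound is $(2m)^{O(m)}\varepsilon^{-m/2}\log(2/\varepsilon)$ for $\varepsilon<1$ and $(2m)^{O(\lceil m/\varepsilon^2\rceil)}$ for $\varepsilon\ge1$. In particular, polynomially many calls give the ratio $O(\sqrt n)$ for any number of products. Black-box lower bounds show that the exponent $m/2$ and the order $\sqrt m$ of the ratio are optimal, even for randomized algorithms.

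**Key words:** *generalized multiplicative programming, outcome space, oracle complexity, approximation ratio, Dubiner metric*

**Mathematics Subject Classification:** *90C26, 90C29, 90C60*

## 1 Introduction

The subject of this paper is the problem

$$h^*=\max\ h(x)=F_1(x)+\sum_{i=1}^sF_{2i}(x)F_{2i+1}(x)\quad\text{s.t. }x\in X,\tag{MP}$$

where $X\subset\mathbb R^n$ is compact and convex with nonempty interior, and each $F_j:\mathbb R^n\to\mathbb R$ is concave and is positive on $X$. No differentiability is assumed. Throughout, $m=\min\{n,s\}\ge1$.

Benson [6] solved (MP) by branch and bound, and Ashtiani and Ferreira [3] by outer approximation in $\mathbb R^{2s+1}$. Thang, Kim and Hung [17] worked in $\mathbb R^{s+1}$ and obtained their cuts from normal cones. Their main result, Theorem 4.2, says that for differentiable data satisfying the Slater condition their algorithm finds an $\varepsilon$-optimal solution in finitely many steps. It states no bound on that number.

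Related work supplies two kinds of bounds. For small $\varepsilon$, grids in the manner of Vavasis [18], or the rates of Ararat, Ulus and Umer [2] for convex vector optimization (see also [1]), lead to the order $\varepsilon^{-s/2}$. Pirani [14] bounds the number of global subproblems in smooth DC optimization by $O(\varepsilon^{-r/2})$, where $r\le n$ and the constant depends on a Hessian bound.

If only polynomial work is allowed, the norm maximization method of Brieden et al. [7] gives the ratio $O(s/\log s)$ in outcome space. A domination result of Ben-Tal, El Housni and Goyal [5] for the nonnegative part of the ball improves this to $O(\sqrt s)$. All these bounds deteriorate with the number of products or with the conditioning of the data.

We remove both dependences. A *call* is one of the following operations:

- evaluating all $F_j$, with one supergradient of each, at a point of $X$;
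- maximizing over $X$ a given linear or concave quadratic function, or a nonnegative combination of $\sqrt{F_1},\sqrt{F_2F_3},\dots,\sqrt{F_{2s}F_{2s+1}}$.

Our algorithm, which differs from that of [17], finds $\hat x\in X$ with

$$h^*\le(1+\varepsilon)h(\hat x).\tag{1.1}$$

Its number of calls (Theorem 4.2) compares with the worst-case number needed by any algorithm (Theorem 5.4) as follows. Here $c,C>0$ are absolute constants.

| Tolerance | Calls used, at most | Calls needed, at least |
|---|---|---|
| $0<\varepsilon<1$ | $(2m)^{Cm}\varepsilon^{-m/2}\log(2/\varepsilon)$ | $\frac12(120\varepsilon)^{-m/2}-2$ |
| $\varepsilon\ge1$ | $(2m)^{C\lceil m/\varepsilon^2\rceil}$ | $\frac12\exp\big(cm\log(2+\varepsilon)/(1+\varepsilon)^2\big)-2$ |

Thus the best ratio attainable with a number of calls polynomial in $m$ has order $\sqrt{\min\{n,s\}}$. For $\varepsilon\ge1$ the additional arithmetic is at most the call bound times a polynomial in $n$ and $s$. For $\varepsilon<1$ we count calls only.

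The main contributions are the two upper bounds for $s>n$ and the trade-off between ratio and work. When $s\le n$, the upper bound for $\varepsilon<1$ is a standard grid argument, included for completeness, and the ratio $O(\sqrt s)$ is essentially contained in [5].

Section 2 restates (MP) in outcome space. Section 3 develops the tools, and Section 4 presents and analyzes the algorithm. Section 5 contains the examples behind the lower bounds, and Section 6 concludes.

## 2 The Problem in Outcome Space

Following [17], we replace each product by its square root. We also take the root of the first term. Put $p=s+1$ and

$$f_1=\sqrt{F_1},\qquad f_{i+1}=\sqrt{F_{2i}F_{2i+1}},\quad i=1,\dots,s.$$

Then $h=\|f\|^2$ on $X$, where $f=(f_1,\dots,f_p)$ and the norm is Euclidean. We fix an optimal solution $x^*$ and write $y^*=f(x^*)$.

An evaluation at $x\in X$ gives affine functions $L_j\ge F_j$ with $L_j(x)=F_j(x)$. Define the affine map $\ell^x:\mathbb R^n\to\mathbb R^p$ by

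$$\ell^x_1=\frac{F_1(x)+L_1}{2f_1(x)},\qquad \ell^x_{i+1}=\frac{F_{2i+1}(x)L_{2i}+F_{2i}(x)L_{2i+1}}{2f_{i+1}(x)}.$$

The arithmetic-geometric mean inequality gives

$$\ell^x(x)=f(x),\qquad \ell^x(z)\ge f(z)>0\quad\text{for all }z\in X.\tag{2.1}$$

In particular each $f_j$ is concave on $X$. So for $w\in\mathbb R^p_+\setminus\{0\}$ the problem

$$\max\ \langle w,f(x)\rangle\quad\text{s.t. }x\in X\tag{WS$(w)$}$$

is a convex program. We always evaluate $h$ at its solution. The symbol $\alpha$ denotes the largest value of $h$ evaluated so far, and $x^{best}$ a point attaining it.

**Proposition 2.1.** i) *Once WS$(w)$ has been solved, $\langle w,y^*\rangle\le\|w\|\sqrt\alpha$.*

ii) *If $\hat x$ solves WS$(f(x^{best}))$, then $h(\hat x)\ge h(x^{best})$ and $f(\hat x)$ is an efficient point of $f(X)$.*

*Proof.* If $x$ solves WS$(w)$, then $\langle w,f(z)\rangle\le\langle w,f(x)\rangle\le\|w\|\sqrt{h(x)}$ for all $z\in X$. Take $z=x^*$ for (i) and $z=x^{best}$ for (ii). Efficiency holds because all the weights in (ii) are positive. □

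When $s>n$ we first normalize $X$. Awerbuch and Kleinberg [4] show the following for a compact set spanning $\mathbb R^{n+1}$. With $O(n^2\log 2n)$ linear optimizations and polynomial arithmetic, one finds $n+1$ of its points such that every point of the set is a linear combination of them with coefficients in $[-2,2]$.

Applied to $X\times\{1\}$, this gives a simplex in $X$ whose barycentric coordinates lie in $[-2,2]$ on $X$. Choose affine coordinates in which the simplex is regular, with center $0$ and inradius $1$. Its vertices have norm $n$. With $B$ the unit ball, we obtain

$$B\subseteq X\subseteq RB,\qquad R=2n(n+1).\tag{2.2}$$

## 3 Bases of the Algorithm

### 3.1 Searching with affine functions

We use the classical relative-accuracy argument for the ellipsoid method [13], allowing an unrelated affine function at each query point. Recall that half of an ellipsoid in $\mathbb R^n$ lies in an explicit ellipsoid whose volume is at most $e^{-1/(2n+2)}$ times the original volume.

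**Proposition 3.1.** *Let $Q\subseteq RB$ be a compact convex set containing a ball of radius $r$, and let $0<\delta<1$. Suppose that a query at $x\in Q$ returns an affine function $A_x$ that is nonnegative on $Q$. With at most*

$$T=\lfloor2n(n+1)\log(R/(r\delta))\rfloor+1$$

*queries and $T$ projections onto $Q$, one finds a set $S\subseteq Q$ of queried points with the following property: for each $z\in Q$, some $x\in S$ satisfies*

$$(1-\delta)A_x(z)\le A_x(x).$$

*Proof.* Run $T$ ellipsoid steps, starting from $RB$. If the current center $x$ is outside $Q$, its projection gives a central cut that retains $Q$. Otherwise add $x$ to $S$ and retain the half-space $\{A_x\ge A_x(x)\}$. If $A_x$ is constant, stop, since the claim then holds.

The last ellipsoid has smaller volume than $(1-\delta)z+\delta Q\subseteq Q$. Hence some point $z'=(1-\delta)z+\delta u$ with $u\in Q$ was cut off, necessarily at a center $x\in S$. Then $A_x(x)>A_x(z')\ge(1-\delta)A_x(z)$. □

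### 3.2 Generating directions for the weights

Given a weight $v$, we produce a short list of directions. Either one of them moves a multiple of $v$ substantially closer to $y^*$, or $\alpha$ is already large. The list is short because each tangent map $\ell^x$ takes values in a subspace of dimension at most $n+1$, although $f(X)$ may span $\mathbb R^p$. We write $u_+$ for the coordinatewise positive part of $u$.

**Proposition 3.2.** *Let $v\in\mathbb R^p_+$ and $0<\delta<1$, and assume (2.2) if $s>n$. With $O(m^2\log(2m/\delta))$ calls one finds a set $D(v)$ of $O(m^4\log(2m/\delta))$ unit vectors $a$, each with $(v+a)_+\ne0$, such that the following holds. If $\lambda>0$ and*

$$\langle y^*-\lambda v,a\rangle\le\lambda\quad\text{for all }a\in D(v),\tag{3.1}$$

*then*

$$(1-\delta)h^*\le\lambda\big(\|v\|+\sqrt{m+1}\big)\sqrt\alpha.\tag{3.2}$$

*Proof.* Suppose first that $s\le n$, so that $p=m+1$. Take $D(v)=\{e_1,\dots,e_p\}$ and solve WS$(v+\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Condition (3.1) says that $y^*\le\lambda(v+\mathbf 1)$. Hence $h^*\le\lambda\langle v+\mathbf 1,y^*\rangle$, and Proposition 2.1(i) gives (3.2).

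Now let $s>n$, so that $m=n$, and fix $x\in X$. Let $V$ be the linear span of $\ell^x(\mathbb R^n)$, so $\dim V\le n+1$. Let $\Pi$ be the orthogonal projector onto $V$, and put $u_j=\Pi e_j$. Then $\sum_ju_ju_j^T=\Pi$, and $\langle u_j,y\rangle=y_j$ for $y\in V$. In particular $\langle u_j,f(x)\rangle>0$.

The matrices $u_ju_j^T$ lie in a space of dimension at most $(n+1)(n+2)/2$. By Carathéodory's theorem for cones there are $c_j\ge0$, at most that many of them nonzero, with

$$\sum_jc_ju_ju_j^T=\Pi.$$

They can be computed by repeated Gaussian elimination. Put $a^x_j=u_j/\|u_j\|$ and $\sigma^x_j=c_j\|u_j\|$. Applying the last identity to $\ell^x(z)\in V$ gives

$$\ell^x(z)=\sum_j\sigma^x_j\,\ell^x_j(z)\,a^x_j.\tag{3.3}$$

Its trace gives $\sum_jc_j\|u_j\|^2=\dim V$, and its quadratic form at $f(x)$ gives $\sum_jc_jf_j(x)^2=h(x)$. By the Cauchy–Schwarz inequality,

$$\langle\sigma^x,f(x)\rangle\le\sqrt{(n+1)h(x)}.\tag{3.4}$$

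Apply Proposition 3.1 with $Q=X$, $r=1$ and

$$A_x(z)=\langle v+\sigma^x,\ell^x(z)\rangle,$$

which is nonnegative on $X$ by (2.1). Let $D(v)$ consist of all $a^x_j$ with $x\in S$ and $\sigma^x_j>0$. The stated counts follow. Also $\langle v+a^x_j,f(x)\rangle>0$, so $(v+a_j^x)_+\neq0$.

Assume (3.1). For every $x\in S$, (2.1) and (3.3) yield

$$h^*\le\langle y^*,\ell^x(x^*)\rangle=\lambda\langle v,\ell^x(x^*)\rangle+\sum_j\sigma^x_j\ell^x_j(x^*)\langle y^*-\lambda v,a^x_j\rangle\le\lambda A_x(x^*).$$

For some $x\in S$, Proposition 3.1 and (3.4) give

$$(1-\delta)A_x(x^*)\le A_x(x)=\langle v+\sigma^x,f(x)\rangle\le\big(\|v\|+\sqrt{n+1}\big)\sqrt\alpha.$$

Together these inequalities prove (3.2). □

### 3.3 Dividing the feasible set into cells

In this subsection we assume (2.2) and fix $0<\theta\le1/12$. We construct cells on which gradient cuts for the nonconcave function $h$ are accurate enough. The same cells work for every objective of the form (MP).

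First we replace $X$ by a known polytope, using the construction of Bronshtein and Ivanov [8].

**Proposition 3.3.** *At most $(1+2\sqrt{R/\theta})^n$ projections onto $X$ give a polytope $P$ with $(1-\theta)X\subseteq P\subseteq X$.*

*Proof.* Let $\gamma=2\sqrt{R\theta}$. The sphere of radius $2R$ has a $\gamma$-net with at most $(1+4R/\gamma)^n$ points. Let $P$ be the convex hull of their projections onto $X$.

Let $u$ be a unit vector, and let $x$ maximize $\langle u,\cdot\rangle$ on $X$. Choose $t\ge R$ so that $b=x+tu$ lies on the sphere. Let $b'$ be a net point within distance $\gamma$ of $b$, with projection $x'$. From $\langle b'-x',x-x'\rangle\le0$ we obtain

$$t\langle u,x-x'\rangle\le\gamma\|x-x'\|-\|x-x'\|^2\le R\theta.$$

Since $\langle u,x\rangle\ge1$, it follows that $\langle u,x'\rangle\ge(1-\theta)\langle u,x\rangle$. As $u$ is arbitrary, $(1-\theta)X\subseteq P$. □

Let $\mathcal L$ be the compact family of affine functions $\ell$ with $\ell(0)=1$ and $\ell\ge0$ on $P$. A point lies in $\operatorname{int}P$ exactly when all members of $\mathcal L$ are positive there. Put $P'=(1-\theta)P$ and $M=2R+2$. Since $\frac12B\subseteq P\subseteq RB$, every $\ell\in\mathcal L$ satisfies

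$$\|\nabla\ell\|\le2,\qquad \ell<M\ \text{ on }P,\qquad\ell\ge\theta\ \text{ on }P'.\tag{3.5}$$

On $P$ we use a version of Dubiner's metric [11],

$$\varrho(x,z)=\max_{\ell\in\mathcal L}\Big|\sqrt{\ell(x)}-\sqrt{\ell(z)}\Big|.$$

Let $\eta=\sqrt\theta/6$. Dai and Prymak [10] used polynomials to bound the size of separated sets in this type of metric, with an unspecified dependence on $n$. We need an explicit constant, so we include a proof. It uses the standard comparison of Christoffel functions on nested domains.

**Proposition 3.4.** *A subset of $P'$ whose pairwise $\varrho$-distances exceed $\eta$ has at most $(12\pi e\,n\sqrt{M/\theta})^n$ points.*

*Proof.* For $x\in\operatorname{int}P$ define the positive continuous function

$$\Delta(x)=\max_{\ell_1,\dots,\ell_n\in\mathcal L}\frac{|\det(\nabla\ell_1,\dots,\nabla\ell_n)|}{\sqrt{\ell_1(x)\cdots\ell_n(x)}}.$$

We first show that

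$$\int_P\Delta\le(\pi e\sqrt M)^n.\tag{3.6}$$

Let $K_\nu(x)$ be the maximum of $g(x)^2/\int_Pg^2$ over nonzero polynomials $g$ of degree at most $\nu$. It is the sum of the squares of an orthonormal basis of that space, so $\int_PK_\nu=\binom{\nu+n}{n}$. Let $k_\nu$ be the corresponding function for the interval $[0,1]$. Laplace's formula for Legendre polynomials [16, Theorem 8.21.2] gives the classical limit

$$\lim_{\nu\to\infty}\frac{k_\nu(t)}{\nu}=\frac1{\pi\sqrt{t(1-t)}},\qquad0<t<1.$$

Let $\ell_1,\dots,\ell_n$ attain $\Delta(x)$, and put $t_i=\ell_i/M$. The map $(t_1,\dots,t_n)$ sends $P$ injectively into $[0,1]^n$. Choose $g=\prod_ig_i(t_i)$, where $g_i$ attains $k_\nu(t_i(x))$. A change of variables gives

$$K_{n\nu}(x)\ge M^{-n}|\det(\nabla\ell_1,\dots,\nabla\ell_n)|\prod_ik_\nu(t_i(x)).$$

Hence $\liminf_\nu\nu^{-n}K_{n\nu}(x)\ge(\pi\sqrt M)^{-n}\Delta(x)$. Since $\nu^{-n}\binom{n\nu+n}{n}\to n^n/n!\le e^n$, Fatou's lemma proves (3.6).

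Now let $c$ belong to the separated set. Let $\ell_1,\dots,\ell_n$ attain $\Delta(c)$, and put $\xi_i=\nabla\ell_i/\sqrt{\ell_i(c)}$. The parallelotope

$$U_c=\{x:|\langle\xi_i,x-c\rangle|\le\eta/(2n),\ i=1,\dots,n\}$$

has volume $(\eta/n)^n/\Delta(c)$. By maximality and Cramer's rule, for each $\ell\in\mathcal L$ the vector $\nabla\ell/\sqrt{\ell(c)}$ is a combination of the $\xi_i$ with coefficients in $[-1,1]$. Therefore, for $x\in U_c$,

$$|\ell(x)-\ell(c)|\le\tfrac\eta2\sqrt{\ell(c)}\le\ell(c)/12.$$

It follows that $x\in\operatorname{int}P$, that $\varrho(x,c)\le\eta/2$, and that $\Delta(x)\ge2^{-n}\Delta(c)$. The sets $U_c$ are thus disjoint, and each contributes at least $(\eta/(2n))^n$ to the integral in (3.6). This gives the bound. □

Choose a maximal separated set as in Proposition 3.4. For each of its points $c$, define the *cell*

$$Q_c=\{x\in P:\varrho(x,c)\le\eta\}.$$

The cells cover $P'$. Each is compact and convex, because each $\ell\in\mathcal L$ confines $x$ to a slab. By (3.5), $Q_c$ contains the Euclidean ball of radius $\theta/12$ about $c$. The cells depend only on $P$ and $\theta$, so constructing them and projecting onto them take no calls.

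**Proposition 3.5.** *Apply Proposition 3.1 to every cell, with $r=\theta/12$, $\delta=\theta$ and $A_x(z)=\langle f(x),\ell^x(z)\rangle$. Afterwards $\alpha\ge(1-\theta)^6h^*$.*

*Proof.* Put $x^\circ=(1-\theta)x^*\in P$ and $z=(1-\theta)x^\circ\in P'$. Concavity and positivity of the $f_j$ give $h(x^\circ)\ge(1-\theta)^2h^*$.

Let $Q_c$ contain $z$. For $x\in Q_c$ and $\ell\in\mathcal L$, we have $\varrho(x,z)\le2\eta$ and $\sqrt{\ell(z)}\ge6\eta$. Therefore

$$|\ell(x)-\ell(z)|\le2\eta\big(2\sqrt{\ell(z)}+2\eta\big)\le\sqrt{\theta\,\ell(z)}.$$

Since $(1-\theta)\ell(x^\circ)=\ell(z)-\theta\ge0$, we get

$$(1-\theta)^2\ell(x^\circ)^2\le\ell(z)^2-\theta\ell(z)\le\ell(z)^2-(\ell(x)-\ell(z))^2=2\ell(x)\ell(z)-\ell(x)^2.$$

The inequality between the outer terms is homogeneous in $\ell$. It therefore holds for each $\ell^x_j$, which is a positive multiple of a member of $\mathcal L$. Summing over $j$ and using (2.1),

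$$(1-\theta)^2h(x^\circ)\le2A_x(z)-h(x)\qquad\text{for all }x\in Q_c.$$

The search in $Q_c$ queries a point $x$ with $(1-\theta)A_x(z)\le A_x(x)=h(x)$. For this point,

$$(1-\theta)^4h^*\le\frac{1+\theta}{1-\theta}\,h(x)\le(1-\theta)^{-2}\alpha.\qquad\square$$

## 4 The Algorithm

**Algorithm for solving Problem (MP)**

*Initialization step.* Choose $\varepsilon>0$ and set $\alpha=0$. If $s>n$, change coordinates so that (2.2) holds. Go to Step A if $\varepsilon<1$, and to Step B otherwise.

*Step A (small tolerance).*

- (A1) If $s\le n$, put $J=\lceil\sqrt{s/\varepsilon}\rceil$. Solve WS$(w)$ for every $w\in\{0,\dots,J\}^p$ with largest entry $J$.
- (A2) If $s>n$, put $\theta=\varepsilon/12$. Construct $P$ and its cells, and search each cell as in Proposition 3.5.
- (A3) Go to the final step.

*Step B (large tolerance).* Put $k=\lceil4(m+1)/\varepsilon^2\rceil$, $\delta=1/4$ and $V_0=\{0\}$, and let $V_1,\dots,V_k$ be empty. For $i=0,\dots,k-1$ and each $v\in V_i$:

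- (B1) Compute $D(v)$ by Proposition 3.2.
- (B2) For each $a\in D(v)$, put $u=(v+a)_+$, solve WS$(u)$, and add $\min\{1,\sqrt k/\|u\|\}\,u$ to $V_{i+1}$.

*Final step.* Return a solution $\hat x$ of WS$(f(x^{best}))$ and the number $\beta=(1+\varepsilon)h(\hat x)$.

Step B lists the possible runs of a greedy approximation of the unknown vector $y^*$. Its analysis uses the squared-distance potential familiar from sparse approximation in Hilbert space (Maurey [15], Jones [12]).

**Lemma 4.1.** *If Step B is run with any integer $k\ge1$ and any $\delta\in(0,1)$, then at its end*

$$(1-\delta)h^*\le\Big(1+\sqrt{(m+1)/k}\Big)\alpha.$$

*For $k=1$ one has $(1-\delta)h^*\le\sqrt{m+1}\,\alpha$.*

*Proof.* Let $\alpha$ have its value at the end of Step B. Put $\lambda=\sqrt{\alpha/k}$ and

$$\Gamma(v)=\|y^*\|^2-\|y^*-\lambda v\|^2=2\lambda\langle v,y^*\rangle-\lambda^2\|v\|^2.$$

Every $v\in V_0\cup\dots\cup V_k$ satisfies $\|v\|\le\sqrt k$. By Proposition 2.1(i) it also satisfies $\langle v,y^*\rangle\le\|v\|\sqrt\alpha$, and hence $\Gamma(v)\le\alpha$.

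Suppose that (3.1) fails for some $v\in V_i$, $i<k$, at a direction $a\in D(v)$. Then

$$\Gamma(v+a)=\Gamma(v)+2\lambda\langle y^*-\lambda v,a\rangle-\lambda^2>\Gamma(v)+\lambda^2.$$

Passing to $u=(v+a)_+$ does not decrease $\Gamma$, because $y^*\ge0$. Neither does the rescaling in (B2). Indeed, along the ray through $u$ we have $\Gamma=2bt-t^2$, where $t$ is $\lambda$ times the norm and $b=\langle u,y^*\rangle/\|u\|\le\sqrt\alpha$. This expression is nonincreasing for $t\ge\sqrt\alpha=\lambda\sqrt k$. So $V_{i+1}$ contains a vector whose $\Gamma$-value exceeds $\Gamma(v)+\lambda^2$.

If (3.1) failed at every vector of $V_0\cup\dots\cup V_{k-1}$, then starting from $\Gamma(0)=0$ we would reach $v\in V_k$ with $\Gamma(v)>k\lambda^2=\alpha$. This is impossible. Hence (3.2) holds for some $v\in V_i$ with $i<k$. Substituting $\|v\|\le\sqrt k$, or $v=0$ when $k=1$, proves the lemma. □

**Theorem 4.2.** *For every $\varepsilon>0$ the algorithm returns $\hat x\in X$ such that $f(\hat x)$ is efficient and $h^*\le\beta=(1+\varepsilon)h(\hat x)$. There is an absolute constant $C$ such that the number of calls is at most*

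i) $(2m)^{Cm}\varepsilon^{-m/2}\log(2/\varepsilon)$ *if $\varepsilon<1$;*

ii) $(2m)^{C\lceil m/\varepsilon^2\rceil}$ *if $\varepsilon\ge1$.*

*In case* (ii), *the number of further real arithmetic operations, square roots included, is at most this bound times a polynomial in $n$ and $s$.*

*Proof.* By Proposition 2.1(ii), the first assertion follows once $h^*\le(1+\varepsilon)\alpha$ holds before the final step. The initialization takes $O(m^2\log2m)$ calls, since the normalization is performed only when $m=n$.

Consider (A1). Scale $y^*$ so that its largest entry is $J$, and round the other $s$ entries to nearest integers. The result $w$ is one of the weights used. The squared sine of its angle with $y^*$ is at most $s/(4J^2)\le\varepsilon/4$. Proposition 2.1(i) gives $\alpha\ge(1-\varepsilon/4)h^*\ge h^*/(1+\varepsilon)$. There are at most $p(J+1)^s\le p(9s/\varepsilon)^{s/2}$ weights.

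Consider (A2). Proposition 3.5 gives $\alpha\ge(1-\varepsilon/2)h^*\ge h^*/(1+\varepsilon)$. By Propositions 3.1, 3.3 and 3.4, the number of calls is at most

$$\big(1+2\sqrt{R/\theta}\big)^n+\big(12\pi e\,n\sqrt{M/\theta}\big)^n\cdot O\big(n^2\log(n/\theta)\big).$$

Since $R$ and $M$ are $O(n^2)$, this completes the proof of (i).

In Step B, Lemma 4.1 and $\varepsilon\ge1$ give

$$h^*\le\tfrac43(1+\varepsilon/2)\alpha\le(1+\varepsilon)\alpha.$$

Each vector $v$ requires $(2m)^{O(1)}$ calls and polynomial arithmetic, and it produces $(2m)^{O(1)}$ vectors on the next level. Since $k\le8\lceil m/\varepsilon^2\rceil$, part (ii) follows. □

**Remark 4.3.** The output satisfies $\beta-h(\hat x)<\varepsilon(|h(\hat x)|+1)$, and replacing $\sqrt{F_1}$ by $F_1$ does not affect efficiency. So the outcome of $\hat x$ is an $\varepsilon$-optimal solution in the sense of [17].

**Remark 4.4.** With $k=1$ and any $\delta\in(0,1)$, Step B attains the ratio $\sqrt{\min\{n,s\}+1}/(1-\delta)$ using $O(m^4\log(2m/\delta))$ calls.

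## 5 Worst-Case Examples

The examples hide a random point in a convex set, as in the lower bounds of [7]. Only $m$ variables and $m$ products are active, and $F_{2i}(x)=F_{2i+1}(x)=x_i$ for $i\le m$. Any other products have positive constant factors. Any other variables range over $[0,1]$, appear in no function, and are suppressed.

The algorithm knows the whole instance except one closed convex set $W$, which is either $X$ or the hypograph of $F_1$. We allow it queries that are more general than calls. It may submit any concave function $q$ with values in $[-\infty,\infty)$. It receives:

- the value $q^*=\sup_Wq$, and a maximizer if there is one;
- if $\{q>q^*\}$ is nonempty, a closed half-space $H\supseteq W$ whose interior misses that set.

Such a half-space exists by the separation theorem. In our examples every call can be simulated by one query. For instance, maximizing height on a vertical line over the hypograph evaluates $F_1$, and $H$ supplies a supergradient.

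**Lemma 5.1.** *Let $W_0$ be closed and convex. Let $z$ be a random point with $\Pr(z\notin\operatorname{int}H)\le\tau$ for every closed half-space $H\supseteq W_0$, and put $W_z=\operatorname{conv}(W_0\cup\{z\})$. Valid answers can be chosen so that any algorithm making at most $N$ queries receives the same answers on $W_z$ as on $W_0$ with probability at least $1-N\tau$.*

*Proof.* Fix the answers for $W_0$, and use the same answer for $W_z$ whenever it is valid. An answer without a half-space is always valid. An answer with half-space $H$ is valid if $z\in\operatorname{int}H$, because then $W_z\subseteq W_0\cup\operatorname{int}H$. Now fix the random choices of the algorithm and apply the union bound to its run on $W_0$. □

Below, the algorithm makes at most $N$ queries and outputs $\hat x$. It *succeeds* if $\hat x$ is feasible and satisfies (1.1).

**Example 5.2.** Let $X=[m^{-1/2},2m^{-1/2}]^m$, and let the inactive products sum to $c_0\le1$. Let $W_0$ be the hypograph of $\varphi(x)=5-\|x\|^2$ on $\mathbb R^m$. For $F_1=\varphi$ we have $F_1\ge1$ and $h\equiv5+c_0$ on $X$.

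Draw $u$ uniformly from $X$ and put $z=(u,\varphi(u)+7\varepsilon)$. Then $W_z$ is the hypograph of a finite concave function $F_1\ge\varphi$. For this function,

$$h^*\ge5+c_0+7\varepsilon>(1+\varepsilon)(5+c_0).$$

Every closed half-space containing $W_0$ is the hypograph of an affine function $\varphi(x)+\|x-b\|^2+t$ with $t\ge0$. The point $z$ lies in its interior unless $\|u-b\|^2\le7\varepsilon$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and $X$ has volume $m^{-m/2}$. Since $14\pi e<120$, we may take $\tau=(120\varepsilon)^{m/2}$.

Append a query evaluating $F_1(\hat x)$. If all the answers agree with those for $W_0$, the algorithm fails. Its success probability is therefore at most $(N+1)(120\varepsilon)^{m/2}$.

**Example 5.3.** Put

$$\kappa=\frac1{225(1+\varepsilon)},\qquad\Lambda=\kappa^2m\log\frac1{e\kappa},\qquad I(t)=t\log\frac t\kappa+(1-t)\log\frac{1-t}{1-\kappa}.$$

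Let $G=\{x\in[0,1]^m:\sum_iI(x_i)\le\Lambda\}$ and $W_0=G+[\kappa,3\kappa]^m$. Let $\zeta$ have independent Bernoulli entries with mean $\kappa$, and put $z=\zeta+2\kappa\mathbf 1$. The feasible set is $W_z$. The function $F_1$ and the inactive products are positive constants with sum at most $\kappa^2m$.

We first bound $h$ on $W_0$. We have $I(t)\ge0$ and $I(t)\ge t\log(t/(e\kappa))$. Moreover, $t^{-1}\log(t/(e\kappa))$ decreases on $[e^2\kappa,1]$. Hence

$$t^2\le e^4\kappa^2+\frac{I(t)}{\log(1/(e\kappa))},\qquad0\le t\le1.$$

Thus $\|x\|^2\le56\kappa^2m$ on $G$, and on $W_0$ we have

$$h\le\big((\sqrt{56}+3)^2+1\big)\kappa^2m\le111\kappa^2m.$$

On the other hand, Chernoff's inequality shows that, except with probability $e^{-\kappa m/8}\le e^{-\Lambda}$,

$$h(z)\ge\sum_i\zeta_i\ge\frac{\kappa m}2=112.5\,(1+\varepsilon)\kappa^2m.$$

Next let $H\supseteq W_0$ be a closed half-space, and suppose that the event $E=\{z\notin\operatorname{int}H\}$ has positive probability. Put $\bar\zeta=\mathbb E[\zeta\mid E]$. By convexity, $\bar\zeta+2\kappa\mathbf 1\notin\operatorname{int}H$. Since $G+2\kappa\mathbf 1\subseteq\operatorname{int}W_0$, it follows that $\bar\zeta\notin G$.

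We now use an argument of Csiszár [9]. The relative entropy of the conditional law of $\zeta$ with respect to its original law is $\log(1/\Pr E)$. As the original law is a product, this is at least the sum of the relative entropies of the marginals. So

$$\log(1/\Pr E)\ge\sum_iI(\bar\zeta_i)>\Lambda,$$

and we may take $\tau=e^{-\Lambda}$.

Append the query that equals $0$ at $\hat x$ and $-\infty$ elsewhere. If all the answers agree with those for $W_0$, then $\hat x$ is infeasible or lies in $W_0$. The success probability is therefore at most $(N+2)e^{-\Lambda}$.

**Theorem 5.4.** *Fix $n$, $s$ and $\varepsilon>0$. Suppose that a randomized algorithm makes at most $N$ calls and succeeds with probability at least $1/2$ on every instance, whichever valid answers it receives. Then*

$$N+2\ge\frac12\max\left\{(120\varepsilon)^{-m/2},\ \exp\left(\frac{m\log(2+\varepsilon)}{225^2(1+\varepsilon)^2}\right)\right\}.$$

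*Proof.* Apply Examples 5.2 and 5.3, noting that $1/(e\kappa)\ge2+\varepsilon$. □

**Corollary 5.5.** *Let $N^*$ be the least worst-case number of calls that guarantees (1.1) for given $n$, $s$ and $\varepsilon$.*

i) *For fixed $n$ and $s$, $N^*=\varepsilon^{-m/2+o(1)}$ as $\varepsilon\to0$.*

ii) *As $m\to\infty$, $N^*$ is bounded by a polynomial in $m$ if and only if $\varepsilon=\Omega(\sqrt m)$.*

iii) *Put $\Psi=m\log(1+\varepsilon^{-2})$. There are absolute constants $c,C>0$ such that, for all $n$, $s$ and $\varepsilon$,*

$$c\Psi-C\le\log N^*\le C(1+\Psi)\log(2m).$$

*Proof.* Part (i) and the sufficiency in (ii) follow directly from Theorems 4.2 and 5.4.

If $N^*\le m^K$ for a fixed $K$, Theorem 5.4 gives $m\log(2+\varepsilon)/(1+\varepsilon)^2=O(\log m)$. For large $m$ this forces $1+\varepsilon\ge m^{1/4}$. Then $\log(2+\varepsilon)\ge\frac14\log m$, and so $(1+\varepsilon)^2=\Omega(m)$.

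In (iii), $\Psi$ has order $m/\varepsilon^2$ for $\varepsilon\ge1$ and order $m\log(2/\varepsilon)$ for $\varepsilon<1$. The upper bound is then Theorem 4.2. For the lower bound, use the first term in Theorem 5.4 when $\varepsilon<120^{-2}$ and the second term otherwise. □

## 6 Conclusions

Finite termination for (MP) can be replaced by an explicit bound on the number of calls that depends only on $\varepsilon$ and $\min\{n,s\}$, with no smoothness or conditioning assumption. In the black-box model we have determined the exponent of $1/\varepsilon$, the order of the best ratio attainable with polynomially many calls, and $\log N^*$ up to a factor $O(\log 2m)$ and an additive term of the same order. It remains open whether this factor, and the factor $\log(2/\varepsilon)$ for $s>n$, can be removed. An efficient construction of the cells in Section 3.3 would be needed to make Step (A2) practical.
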